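\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\slope}{sl}

\title{Convex combinations of firmly nonexpansive mappings\\ in the presence of positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s proved that if a convex combination of two firmly nonexpansive self-mappings of a complete CAT(0) space has a fixed point, then it is asymptotically regular and its Picard iterations $\Delta$-converge. We prove a converse: a Riemannian manifold satisfies either conclusion on arbitrarily small balls around each point if and only if its sectional curvature is nonpositive. For averaged projections onto two closed convex subsets of a sufficiently small ball, the threshold is given instead by the second largest eigenvalue of the Jacobi operators at the centre. The method always converges if this eigenvalue is negative in every direction, and it can diverge if it is positive in some direction. Among locally symmetric spaces, it always converges locally in exactly those which are nonpositively curved or two-dimensional.
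\end{abstract}

\section{Introduction and preliminaries}

Many methods of convex optimization are assembled from two operations, projecting onto a convex set and averaging two points, and both make sense well outside Hilbert spaces. If two points $x,y$ of a metric space are joined by a unique shortest path $\gamma$, parametrized on $[0,1]$ with constant speed, one writes $(1-t)x+ty$ for $\gamma(t)$. Two self-mappings of a uniquely geodesic space may thus be averaged pointwise. We shall be concerned with the following classes of mappings, taken from \cite{ALL14} and \cite{ALN15}.

\begin{definition}
A self-mapping $T$ of a uniquely geodesic space is {\em firmly nonexpansive} if, for all $x,y$ and all $s\in[0,1]$,
$$d(Tx,Ty)\leq d((1-s)Tx+sx,(1-s)Ty+sy).$$
It has {\em property $(P_2)$} if, for all $x,y$,
$$2d^2(Tx,Ty)\leq d^2(x,Ty)+d^2(y,Tx)-d^2(x,Tx)-d^2(y,Ty).$$
\end{definition}

Their usual setting is that of CAT(0) spaces, whose triangles are at least as thin as Euclidean ones. There, the first property implies the second, and the metric projection $P_A$ onto a nonempty complete convex set $A$ has both. Comparison with a sphere of curvature $\kappa>0$ gives the larger class of CAT($\kappa$) spaces; see \cite{BH99}.

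A mapping $T$ is {\it asymptotically regular} if $d(T^nx,T^{n+1}x)\to0$ for all $x$. One also asks whether the {\it Picard iterations} $(T^nx)$ are {\it $\Delta$-convergent}. This is the metric substitute for weak convergence, and in compact spaces, the only ones we shall need, it is ordinary convergence. Our starting point is the following theorem of Sipo\c s.

\begin{theorem}[cf. {\cite[Theorems 3.1 and 3.4]{Sip}}]\label{th-sip}
Let $T_1,T_2$ be self-mappings of a complete CAT(0) space with property $(P_2)$, and let $\lambda\in(0,1)$. If $T:=(1-\lambda)T_1+\lambda T_2$ has a fixed point, then $T$ is asymptotically regular and each of its Picard iterations $\Delta$-converges to a fixed point.
\end{theorem}

No common fixed point of $T_1$ and $T_2$ is required. The theorem therefore covers the {\it method of averaged projections} for disjoint sets $A$ and $B$, where one looks for a {\it best approximation pair}, i.e. a minimizer of $d$ on $A\times B$.

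\begin{corollary}[cf. {\cite[Corollary 3.5]{Sip}}]\label{cor-sip}
Let $A,B$ be closed convex subsets of a complete CAT(0) space which have a best approximation pair, and let $\lambda\in(0,1)$. Then each Picard iteration of $(1-\lambda)P_A+\lambda P_B$ $\Delta$-converges to $(1-\lambda)a+\lambda b$ for some such pair $(a,b)$.
\end{corollary}

When there is a common fixed point, much of this theory extends to CAT($\kappa$) spaces of small diameter \cite{ALN15,BLL22}, so one might expect the same of the results above. The known obstructions do not decide the matter. Lytchak and Petrunin \cite{LP22} showed that a composition of projections in a CAT(0) space need not be asymptotically regular, but they use three sets. Bauschke and Noll \cite{BN13} obtained a continuum of cluster points by alternating between two Euclidean sets, but without convexity. Closest to our question, Krist\'aly and Repov\v s \cite{KR13} characterized nonpositive sectional curvature by the nonexpansivity of projections, and also by the property that fixed points of $P_A\circ P_B$ come from best approximation pairs. Thus the description of the limit in Corollary~\ref{cor-sip} cannot be expected to survive in positive curvature. This leaves open both asymptotic regularity and the existence of a limit.

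{\it We ask how much positive curvature these two conclusions can tolerate, even on arbitrarily small balls of a Riemannian manifold.}

From now on, $X$ is a connected smooth Riemannian manifold of dimension $m\geq2$; the standard facts that we use may be found in \cite{Pet16}. For a unit vector $v\in T_pX$, the {\it Jacobi operator} $R_v:=R(\cdot,v)v$ is symmetric and kills $v$. For a unit vector $\xi\perp v$, the number $\ip{R_v\xi}{\xi}$ is the sectional curvature of the plane spanned by $v$ and $\xi$. For $1\leq j\leq m-1$, put
$$\kappa_j(p):=\max_{|v|=1}\ \big(\text{the $j$th largest eigenvalue of $R_v$ on $v^\perp$, counting multiplicities}\big),$$
and put $\kappa_m(p):=-\infty$. In particular, $\kappa_1(p)$ is the largest sectional curvature at $p$.

We call a closed ball $U$ in $X$ {\it small} if it has the following properties. It is compact; any two of its points are joined by a unique shortest path, which is the only geodesic joining them within $U$; the mapping $(a,x)\mapsto\log_ax:=\exp_a^{-1}x$ is smooth near $U\times U$; and, for all $x,a,a'\in U$,
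\begin{equation}\label{strong}
d^2(x,a')\geq d^2(x,a)-2\ip{\log_ax}{\log_aa'}+\tfrac12d^2(a,a').
\end{equation}
For a given centre, all sufficiently small radii qualify, since the Hessian of $d^2(x,\cdot)$ is then close to twice the metric. We say that {\it averaged projections converge near $p$} if there is a small ball $U$ centred at $p$ such that, for all nonempty closed convex $A,B\subseteq U$ and all $\lambda\in(0,1)$, every Picard iteration of $(1-\lambda)P_A+\lambda P_B$ in $U$ converges.

Section~\ref{sec:cc} contains the constructions and estimates, and Section~\ref{sec:ar} draws the consequences. Theorem~\ref{th-char} shows that each conclusion of Theorem~\ref{th-sip}, when required on arbitrarily small balls, characterizes nonpositive sectional curvature. Projections behave differently. By Theorems~\ref{th-div} and~\ref{th-dim}, averaged projections converge near $p$ if $\kappa_2(p)<0$, and they do not if $\kappa_2(p)>0$. More precisely, if $\kappa_k(p)>0>\kappa_{k+1}(p)$, then on all sufficiently small balls around $p$ the largest topological dimension of the cluster set of an iteration is exactly $k-1$. Both convergence and divergence occur when $\kappa_2(p)=0$. We do not classify this borderline case in general, but we settle it for locally symmetric spaces (Corollary~\ref{cor-sym}).

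For projections, we borrow three ideas from the study of gradient methods. These are the winding valleys of \cite{Cur44,AMA05}, the descent inequalities and \L ojasiewicz argument of \cite{ABS13}, and the principle, familiar from \cite{HR92}, that a single degenerate direction cannot prevent convergence.

\section{Convex combinations on small balls}\label{sec:cc}

We begin with general mappings. Averaging two points stretches the transverse directions of positive curvature. The construction below uses this gain to offset the contraction which a firmly nonexpansive mapping needs in order to rotate.

\begin{proposition}\label{prop-per}
Assume that $\kappa_1(p)>0$ and let $\lambda\in(0,1)$. For every sufficiently small $\rho>0$ there are smooth self-mappings $T_1,T_2$ of $\overline B(p,\rho)$, both firmly nonexpansive and with property $(P_2)$, such that $(1-\lambda)T_1+\lambda T_2$ fixes $p$ and has a nonconstant periodic orbit.
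\end{proposition}

\begin{proof}
Identify $T_pX$ with $\R^m$ and let $\mathbb B$ be its closed unit ball. Pull back the metric by $x\mapsto\exp_p(\rho x)$ and divide distances by $\rho$. This gives a metric $g_\rho$ on $4\mathbb B$, and it is enough to work in $(\mathbb B,g_\rho)$. The coefficients of $g_\rho$ are smooth in $(\rho,x)$, including at $\rho=0$, and differ from the Euclidean ones by $O(\rho^2)$. By the smooth dependence of geodesics on parameters and the implicit function theorem, the same is true of the exponential map, of $d^2$ and of convex combinations. Below, these three refer to $g_\rho$, while norms, inner products and derivatives of $\phi$ are Euclidean.

Choose orthonormal $v,v'$ with $R_vv'=\kappa v'$ and $\kappa>0$, and let $\Pi$ be their span. Define a linear mapping $N$ by
$$Nv:=-v+2v',\qquad Nv':=-2v+v',\qquad N|_{\Pi^\perp}:=0.$$
Then $N^2=-3I$ on $\Pi$. Put
$$h_1:=-\frac\lambda8,\qquad h_2:=\frac{1-\lambda}8,\qquad h_0:=\frac{h_1+h_2}2,\qquad\mu:=-\frac{h_1h_2}2>0.$$
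Let $\eps$ range over $[\mu\kappa/3,2\mu\kappa/3]$ and set $M:=\mu R_v-\eps N$. For a unit vector $\xi=\xi_1v+\xi_2v'$, we have
\begin{equation}\label{Mpos}
\ip{M\xi}{\xi}=\eps\xi_1^2+(\mu\kappa-\eps)\xi_2^2>0,\qquad\ip{R_v\xi}{\xi}\geq0.
\end{equation}

Let $\eta\in(0,1/8)$, to be fixed later. Take a smooth function $\psi$ on $[0,\infty)$ with $\psi=0$ on $[0,\eta]$, $0<\psi''\leq1/4$ on $(\eta,\infty)$ and $\psi''=1/4$ on $[1/4,\infty)$. Writing $x^\perp$ for the component of $x$ in $\Pi^\perp$, put $\phi(x):=\psi(|x|)+|x^\perp|^2/8$. Then $0\leq\nabla^2\phi\leq I/2$, and on $\mathbb B$ we have $|x-\nabla\phi(x)|\leq|x|-\psi'(|x|)\leq13/16$. Define
$$Tx:=e^{\rho^2\eps N}x-\nabla\phi(x),\qquad T_ix:=\exp_{Tx}\big(h_i(v+\rho^2h_0R_vx)\big)\quad(i=1,2).$$
For small $\rho$ and $x\in\mathbb B$, the geodesic just used, from $T_1x$ through $Tx$ to $T_2x$, stays in $\mathbb B$. Hence $T_1,T_2$ are self-mappings of $\mathbb B$, and $(1-\lambda)T_1+\lambda T_2=T$.

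Fix $i$. For $x$ and $y=x+t\xi$ in $\mathbb B$, where $|\xi|=1$, and for $s\in[0,1]$, define $H$ and $G$ by
\begin{align*}
st^2H&=d^2((1-s)T_ix+sx,(1-s)T_iy+sy)-d^2(T_ix,T_iy),\\
t^2G&=d^2(x,T_iy)+d^2(y,T_ix)-d^2(x,T_ix)-d^2(y,T_iy)-2d^2(T_ix,T_iy).
\end{align*}
Both right-hand sides vanish to second order at $t=0$, and the first vanishes at $s=0$. By Taylor's formula, $H$ and $G$ extend to smooth functions of $\rho$ and of the parameters $(x,t,\xi,s,\eps)$, which range over a compact set. We must prove that they are nonnegative. Uniformly in the parameters,
$$H=H_0+\rho^2H_2+O(\rho^3),\qquad G=G_0+\rho^2G_2+O(\rho^3).$$
At $\rho=0$ we have $T_iy-T_ix=t(\xi-P\xi)$, where $P:=\int_0^1\nabla^2\phi(x+\tau t\xi)\,d\tau$. Therefore
$$G_0=2\ip{\xi-P\xi}{P\xi}\geq\ip{P\xi}{\xi}\geq0,\qquad H_0=G_0+s|P\xi|^2.$$
In particular, $G_0$ and $H_0$ can vanish only if $\xi\in\Pi$ and $|x|,|y|\leq\eta$.\\[1mm]

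\noindent{\bf Claim:} If $x=0$, $t=0$ and $\xi\in\Pi$, then $H_2>0$ and $G_2>0$.\\
{\bf Proof of claim:} We have $T0=0$ and $T_i0=h_iv$. In a parallel frame along $h\mapsto hv$, the Jacobi equation reads $J''=-(\rho^2R_v+O(\rho^3))J$. Varying $x$ in the direction $\xi$ in the definition of $T_i$ gives the Jacobi field with $J(0)=e^{\rho^2\eps N}\xi$ and $J'(0)=\rho^2h_0R_v\xi$. Thus
$$J(h)=\xi+\rho^2\big(\eps N\xi+(h_0h-h^2/2)R_v\xi\big)+O(\rho^3).$$
Since $h_0h_i-h_i^2/2=-\mu$, the derivative of $T_i$ at $0$ sends $\xi$ to
$$J(h_i)=\xi-\rho^2M\xi+O(\rho^3).$$
The derivative of $(1-s)T_ix+sx$ is the Jacobi field $Y$ along $s\mapsto(1-s)h_iv$ with $Y(0)=J(h_i)$ and $Y(1)=\xi$, namely
$$Y(s)=\xi-\rho^2(1-s)M\xi+\tfrac12\rho^2s(1-s)h_i^2R_v\xi+O(\rho^3).$$
As $sH=|Y(s)|^2-|Y(0)|^2$, we obtain
$$H_2=2\ip{M\xi}{\xi}+(1-s)h_i^2\ip{R_v\xi}{\xi}.$$

Next, let $\omega$ be the vector $J(h_i)$ expressed in coordinates. The field given in coordinates by $h\mapsto(h/h_i)\omega$ is a Jacobi field which vanishes at $0$, so $J(h_i)=\omega-\frac16\rho^2h_i^2R_v\omega+O(\rho^3)$. The gradient of $d^2(\cdot,q)$ at $0$ is $-2q$. Hence the first four terms defining $t^2G$ add up to $2t^2\ip{\xi}{\omega}+O(t^3)$. At $t=0$ we get $G=2\ip{\xi}{\omega}-2|J(h_i)|^2$, whence
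$$G_2=2\ip{M\xi}{\xi}+\tfrac13h_i^2\ip{R_v\xi}{\xi}.$$
Both coefficients are positive by \eqref{Mpos}.\hfill$\blacksquare$\\[1mm]

On $\eta\mathbb B$ the mappings $T_i$ are given by formulas which do not involve $\psi$ or $\eta$. By the claim and continuity, we may therefore fix $\eta$ so that $H_2,G_2>0$ whenever $\xi\in\Pi$ and $|x|,|y|\leq\eta$. Then $H_2$ and $G_2$ have a positive lower bound on an open neighbourhood of this set of parameters, while $H_0$ and $G_0$ have one on its complement. It follows that $H,G>0$ for all sufficiently small $\rho>0$, uniformly in $\eps$.

Finally, for small $\rho$ we may choose $\eps$ in its interval so that $\sqrt3\rho^2\eps=2\pi/q$ for an integer $q\geq3$. On $\Pi$, the mapping $e^{\rho^2\eps N}$ is then linearly conjugate to the rotation by $2\pi/q$. It agrees with $T$ on $\Pi\cap\eta\mathbb B$, so every nonzero point of $\Pi$ close enough to $0$ has least period $q$.
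\end{proof}

We now turn to projections. Let $A$ be a nonempty closed convex subset of a small ball $U$. By \eqref{strong}, each $x\in U$ has a unique nearest point $a=P_Ax$ in $A$, and for all $a'\in A$,
\begin{equation}\label{proj}
\ip{\log_ax}{\log_aa'}\leq0,\qquad d^2(x,a')\geq d^2(x,a)+\tfrac12d^2(a,a').
\end{equation}
Adding two instances of the second inequality, and using a bound $C$ on the mixed derivatives of $d^2$, we get $d^2(P_Ax,P_Ay)\leq Cd(x,y)d(P_Ax,P_Ay)$. Thus $P_A$ is Lipschitz. It follows that, in the interior of $U$ and away from $A$, the function $d_A:=d(\cdot,A)$ has the locally Lipschitz gradient $-\log_x(P_Ax)/d_A(x)$.

As in \cite{Sip}, it is useful to pass to the Cartesian square, here with the ordinary product metric. Let $B\subseteq U$ be another nonempty closed convex set, and put $F(a,b):=d^2(a,b)$. The {\it slope} $\slope(w)$ at $w\in A\times B$ is the least $\sigma\geq0$ such that
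$$\ip{\nabla F(w)}{\log_ww'}\geq-\sigma\,d(w,w')\quad\text{for all }w'\in A\times B.$$

\begin{lemma}\label{lem-desc}
Let $\lambda\in(0,1)$ and let $(x_n)$ be a Picard iteration of $(1-\lambda)P_A+\lambda P_B$ in $U$. Put $w_n=(a_n,b_n):=(P_Ax_n,P_Bx_n)$. Then:
\begin{enumerate}[(i)]
\item $F(w_n)-F(w_{n+1})\geq\frac12d^2(w_n,w_{n+1})$;
\item $\slope(w_{n+1})\leq L\,d(w_n,w_{n+1})$, where $L$ depends only on $U$ and $\lambda$;
\item $d(x_n,x_{n+1})\to0$, and $x\mapsto(P_Ax,P_Bx)$ is a homeomorphism from the cluster set of $(x_n)$ onto the cluster set $\Omega$ of $(w_n)$;
\item $\Omega$ is compact and connected, $F$ is constant on $\Omega$, and the slope vanishes there.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}[(i)]
\item By \eqref{proj},
\begin{align*}
\lambda(1-\lambda)F(w_n)&=(1-\lambda)d^2(x_{n+1},a_n)+\lambda d^2(x_{n+1},b_n)\\
&\geq(1-\lambda)d^2(x_{n+1},a_{n+1})+\lambda d^2(x_{n+1},b_{n+1})+\tfrac12\lambda(1-\lambda)d^2(w_n,w_{n+1}).
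\end{align*}
By the triangle and Cauchy--Schwarz inequalities, the first two terms add up to at least $\lambda(1-\lambda)F(w_{n+1})$.

\item We have
$$\nabla F(w_{n+1})=\Big(-\frac2\lambda\log_{a_{n+1}}x_{n+2},\ -\frac2{1-\lambda}\log_{b_{n+1}}x_{n+2}\Big).$$
If $x_{n+2}$ is replaced by $x_{n+1}$, then by \eqref{proj} the resulting vector has nonnegative inner product with $\log_{w_{n+1}}w'$ for all $w'\in A\times B$. The replacement changes the vector by $O(d(x_{n+1},x_{n+2}))$. This is $O(d(w_n,w_{n+1}))$, since $(a,b)\mapsto(1-\lambda)a+\lambda b$ is Lipschitz.

\item By (i), $d(w_n,w_{n+1})\to0$, and so $d(x_n,x_{n+1})\to0$. Hence every cluster point $x$ of $(x_n)$ equals $(1-\lambda)P_Ax+\lambda P_Bx$. This gives injectivity, and the rest follows from continuity and compactness.

\item In a compact metric space, a sequence whose steps tend to zero has a compact connected cluster set. The other assertions follow by passing to the limit in (i) and (ii).\qedhere
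\end{enumerate}
\end{proof}

The next two lemmas use an elementary fact, which follows from the compactness of the unit sphere:
\begin{quote}
$(*)$ If a quadratic form $Q$ on a Euclidean space is positive definite on the kernel of a linear mapping $\ell$, then $Q+C|\ell|^2$ is positive definite for all large $C$.
\end{quote}
The first lemma says that, given $k$ directions of positive curvature, any small nonnegative function of $k$ variables can be added to the gap between two convex sets.

\begin{lemma}\label{lem-gap}
Assume that $\kappa_k(p)>0$ and let $U$ be a small ball centred at $p$. There are coordinates $(y,z,u)\in\R^k\times\R^{m-1-k}\times\R$ near $p$, numbers $r,\Gamma>0$, a closed convex set $A\subseteq U$ and a closed ball $V\subseteq U$ centred at $(0,0,r)$ with the following properties.
\begin{enumerate}[(i)]
\item On $V$ we have $d_A\geq u+r$, with equality where $z=0$.
\item If $f:\R^k\to[0,\infty)$ is smooth and $f(y)$ has sufficiently small $C^2$ norm on $V$, then
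$$B:=\{(y,z,u)\in V\mid u\geq r+\Gamma|z|^2+f(y)\}$$
is nonempty, closed and convex.
\item For such an $f$ there is a constant $C$ such that, for all $w=(a,b)\in A\times B$ with $b=(y,z,u)$ in the interior of $V$,
$$|\nabla f(y)|\leq C\slope(w),\qquad d(a,b)\leq2r+f(y)+C\slope(w)^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a unit vector $v\in T_pX$ and a $k$-dimensional subspace $E\subseteq v^\perp$ on which $R_v$ is positive definite. Near $p$, let $u$ be the signed distance to the hypersurface $\exp_p(v^\perp)$, and let $(y,z)\in E\times(v^\perp\cap E^\perp)$ be the coordinates of the foot point. Then $|\nabla u|=1$ and the $u$-lines are unit speed geodesics. We work inside a small ball contained in this chart and in the interior of $U$, so that $u$ is $1$-Lipschitz.

Along the axis $y=z=0$, the Hessian $S$ of $u$ satisfies the Riccati equation $S'+S^2+R_{\nabla u}=0$, with $S=0$ at $p$. Thus $S=-uR_v+O(u^2)$. Fix $r>0$ so small that, on the span of the $y$-directions, $S$ is positive definite at $(0,0,-r)$ and negative definite at $(0,0,r)$.

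Let $\alpha:=u+r+\Gamma'|z|^2$. By $(*)$, for large $\Gamma'$ its Hessian at $(0,0,-r)$ is positive definite on $\ker du=\ker d\alpha$. By $(*)$ again, for large $\Lambda$ the function $e^{\Lambda\alpha}$ has positive definite Hessian at that point, and hence on a small ball $V'$ around it. So $A:=V'\cap\{\alpha\leq0\}$ is closed and convex.

The set $A$ lies in $\{u\leq-r\}$ and contains $(y,0,-r)$ for all small $y$. Consequently, near $(0,0,r)$, the function $\zeta:=d_A-u-r$ is nonnegative and vanishes where $z=0$. Its gradient is Lipschitz, so for some $C_0$ we have there
$$|\zeta_y|,|\zeta_z|,|\zeta_u|\leq C_0|z|,\qquad\zeta\leq C_0|z|^2.$$
As before, choose $\Gamma\geq C_0+1$ and then $\Lambda$ so that, for $\beta:=r-u+\Gamma|z|^2$, the function $e^{\Lambda\beta}$ has positive definite Hessian on a small ball $V$ centred at $(0,0,r)$. Shrink $V$ so that the above properties of $\zeta$ hold on it, together with $|\zeta_u|\leq1/2$. This gives (i). For $f$ small in $C^2$, the function $e^{\Lambda(\beta+f)}$ is still convex on $V$, which gives (ii).

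For (iii), put $\sigma:=\slope(w)$. If $b$ is interior to $B$, then $\sigma\geq2d(a,b)\geq4r$ and the estimates are trivial. So let $b$ lie on the graph $u=r+\Gamma|z|^2+f(y)$, and put $a^*:=P_Ab$. Testing the slope with $(a^*,b)$ and using \eqref{strong}, we get
$$0\leq d^2(a,b)-d_A^2(b)\leq\sigma d(a,a^*)-\tfrac12d^2(a,a^*).$$
Hence $d(a,a^*)\leq2\sigma$ and $d(a,b)=d_A(b)+O(\sigma^2)$.

Testing the slope along curves in the graph, in both directions, shows that the component of $\log_ba$ tangent to the graph is $O(\sigma)$. The same then holds for $\log_ba^*$, and so for the gradient of $d_A=u+r+\zeta$. In coordinates, this says that
$$2\Gamma(1+\zeta_u)z+\zeta_z=O(\sigma),\qquad(1+\zeta_u)\nabla f+\zeta_y=O(\sigma).$$
The first expression has norm at least $(\Gamma-C_0)|z|\geq|z|$, so $z=O(\sigma)$. The second now gives $\nabla f=O(\sigma)$. Finally, $d_A(b)=2r+f(y)+\Gamma|z|^2+\zeta=2r+f(y)+O(\sigma^2)$.
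\end{proof}

Conversely, if $\kappa_{k+1}(p)<0$, then $F$ is strongly convex in all but $k$ of the directions that matter for the iteration.

\begin{lemma}\label{lem-second}
Let $1\leq k\leq m-1$ and assume that $\kappa_{k+1}(p)<0$. Every sufficiently small ball $U$ centred at $p$ has the following property. Let $A,B\subseteq U$ be closed and convex, and let $\bar w\in A\times B$ satisfy $F(\bar w)>0$. Then there are $c,C,\delta>0$ and a smooth mapping $\pi:\overline B(\bar w,\delta)\to\R^k$ such that
$$F(w')\geq F(w)-\slope(w)\,d(w,w')+c\,d^2(w,w')-C|\pi(w)-\pi(w')|^2$$
for all $w,w'\in(A\times B)\cap\overline B(\bar w,\delta)$ whose slopes are at most $\delta$.
\end{lemma}

\begin{proof}
Let $\gamma:[0,r]\to U$ be the unit speed geodesic from the first component of $\bar w$ to the second. Let $E\subseteq\gamma'(0)^\perp$ be spanned by orthonormal eigenvectors for the $k$ largest eigenvalues of $R_{\gamma'(0)}$, and extend $E$ along $\gamma$ by parallel transport. Write $Y_E$ for the component of $Y$ in $E$. By the continuity of the curvature tensor, there are $c_0,C_0>0$, depending only on the curvature at $p$, such that if $U$ is small enough, then
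$$\ip{R_{\gamma'}Y}{Y}\leq C_0|Y_E|^2-c_0|Y|^2\quad\text{along }\gamma,\text{ for all }Y\perp\gamma'.$$
We also require that $C_0(\operatorname{diam}U)^2\leq1$.

For a tangent vector $Z=(Z_1,Z_2)$ at $\bar w$, put
$$\ell(Z):=(Z_1)_E\in E\cong\R^k,\qquad\nu(Z):=\big(\ip{Z_1}{\gamma'(0)},\ip{Z_2}{\gamma'(r)}\big).$$
Suppose that $Z\neq0$ and that both of these vanish. The Jacobi field $J$ with end values $Z_1,Z_2$ is then orthogonal to $\gamma'$. Since $J_E(0)=0$, we have $\int_0^r|J_E|^2\leq r^2\int_0^r|J'|^2$. The second variation formula gives
$$\nabla^2F(\bar w)(Z,Z)=2r\int_0^r\big(|J'|^2-\ip{R_{\gamma'}J}{J}\big)\geq2rc_0\int_0^r|J|^2>0.$$
By $(*)$, there are $c,C>0$ such that, for every $Z$,
\begin{equation}\label{hess}
\tfrac12\nabla^2F(\bar w)(Z,Z)\geq2c|Z|^2-C|\ell(Z)|^2-C|\nu(Z)|^2.
\end{equation}

Set $\pi:=\ell\circ\log_{\bar w}$. For $w=(a,b)$ and $w'=(a',b')$ in $A\times B$, put $Z:=\log_{\bar w}w'-\log_{\bar w}w$. The error terms below are taken as $w,w'$ tend to $\bar w$ and their slopes tend to zero. In normal coordinates at $\bar w$ we have $\log_ww'=Z+o(|Z|)$ and $d(w,w')=(1+o(1))|Z|$.

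The first component of $\nabla F(\bar w)$ is $-2r\gamma'(0)$. Testing the slope at $w$ with $(a',b)$ therefore gives $\ip{Z_1}{\gamma'(0)}\leq o(|Z|)$, and testing the slope at $w'$ with $(a,b')$ gives the reverse bound. The second component is treated in the same way, so $\nu(Z)=o(|Z|)$. Taylor's formula along the geodesic from $w$ to $w'$ yields
$$F(w')\geq F(w)-\slope(w)\,d(w,w')+\tfrac12\nabla^2F(\bar w)(Z,Z)+o(|Z|^2),$$
and the conclusion follows from \eqref{hess}.
\end{proof}

\section{Asymptotic results}\label{sec:ar}

Our first result is the converse of Theorem~\ref{th-sip} for Riemannian manifolds.

\begin{theorem}\label{th-char}
Let $\lambda\in(0,1)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $X$ has nonpositive sectional curvature;
\item each point of $X$ is the centre of arbitrarily small closed balls $U$ such that, for all firmly nonexpansive $T_1,T_2:U\to U$, if $(1-\lambda)T_1+\lambda T_2$ has a fixed point, then all its Picard iterations converge;
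\item the same holds with asymptotic regularity in place of convergence.
\end{enumerate}
The equivalence remains true if firm nonexpansivity is replaced by property $(P_2)$.
\end{theorem}

\begin{proof}
Under (i), sufficiently small closed balls are compact CAT(0) spaces \cite[Theorem II.1A.6]{BH99}, so Theorem~\ref{th-sip} gives (ii). Clearly (ii) implies (iii). If (i) fails, then $\kappa_1(p)>0$ for some $p$, and Proposition~\ref{prop-per} contradicts (iii).
\end{proof}

In particular, both conclusions of Theorem~\ref{th-sip} fail on small caps of a two-dimensional sphere. They therefore fail in CAT($\kappa$) spaces for every $\kappa>0$, whatever positive bound is imposed on the diameter.

Averaged projections on a small ball are always asymptotically regular, by Lemma~\ref{lem-desc}.(iii). Nevertheless they can diverge, even while the distance between the two projections tends to its minimum.

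\begin{theorem}\label{th-div}
Let $k\geq2$, assume that $\kappa_k(p)>0$, and let $K\subseteq\R^{k-1}$ be nonempty, compact and connected. Every small ball $U$ centred at $p$ contains disjoint closed convex sets $A,B$ with the following property. For each $\lambda\in(0,1)$, putting $T:=(1-\lambda)P_A+\lambda P_B$, there is a nonempty open set of points $x\in U$ for which the cluster set of $(T^nx)$ is homeomorphic to $K$ and $d(P_AT^nx,P_BT^nx)\to d(A,B)$.

In particular, if $\kappa_2(p)>0$, then averaged projections do not converge near $p$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-gap} and write $y=(s,t)\in\R^{k-1}\times\R$. After rescaling $K$, we may assume that $\widehat K:=\{(s,0,0,r)\mid s\in K\}$ lies in the interior of $V$.

Since $K$ is compact and connected, concatenating finer and finer chains gives a sequence in $K$ whose steps tend to zero and whose tails are all dense. Join consecutive terms by segments, each traversed in unit time using one fixed smooth step function. We obtain a smooth curve $\sigma:[0,\infty)\to\R^{k-1}$, with bounded derivatives of every order, whose cluster set at infinity is $K$. Put
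$$f(s,t):=\eps\big(e^{-2/t}+e^{-1/t}|s-\sigma(1/t)|^2\big)\quad(t>0),\qquad f(s,t):=0\quad(t\leq0).$$
This function is smooth. It has no critical point with $t>0$, because $\nabla_sf=0$ forces $s=\sigma(1/t)$, and then $f_t>0$. Fix $\eps>0$ so small that Lemma~\ref{lem-gap} applies, and let $B$ be the resulting set. Then $d(A,B)=2r$.

For $w=(a,b)\in A\times B$ with $b=(s,t,z,u)$, put $D(w):=d(a,b)-2r$. By Lemma~\ref{lem-gap}.(i),
\begin{equation}\label{Dlow}
D(w)\geq u-r\geq\Gamma|z|^2+f(s,t).
\end{equation}
For $t>0$ we have $f=\eps e^{-2/t}+e^{1/t}|\nabla_sf|^2/(4\eps)$. If also $b$ is interior to $V$, Lemma~\ref{lem-gap}.(iii) gives
\begin{equation}\label{Dup}
D(w)\leq\eps e^{-2/t}+Ce^{1/t}\slope(w)^2.
\end{equation}
Consider the relatively open set
$$W_\delta:=\{w\in A\times B\mid t>0,\ D(w)<2\eps e^{-2/t},\ D(w)<\delta\}.$$
By \eqref{Dlow}, on this set $\eps e^{-2/t}$, $\Gamma|z|^2$ and $u-r$ lie in $[0,\delta)$, and $|s-\sigma(1/t)|^2\leq e^{-1/t}$. So $t$ and $d(b,\widehat K)$ tend to zero uniformly on $W_\delta$ as $\delta\to0$. Fix $\lambda$ and use the notation of Lemma~\ref{lem-desc}, with $b_n=(s_n,t_n,z_n,u_n)$.\\[1mm]

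\noindent{\bf Claim:} If $\delta$ is small enough, then $w_n\in W_\delta$ implies $w_{n+1}\in W_\delta$.\\
{\bf Proof of claim:} The constants below do not depend on $\delta$ or on the iteration. Put $q:=e^{-1/t_n}$ and $\theta:=D(w_n)-D(w_{n+1})$, so that $0\leq\theta\leq2\eps q^2$. By Lemma~\ref{lem-desc},
\begin{equation}\label{step}
d(w_n,w_{n+1})+\slope(w_{n+1})=O(\sqrt\theta)=O(q).
\end{equation}
For small $\delta$, it follows that $b_{n+1}$ is interior to $V$ and that $|t_{n+1}-t_n|\leq t_n^2$. In particular $t_{n+1}>0$, and $e^{-1/t}$ is within a constant factor of $q$ for $t$ between $t_n$ and $t_{n+1}$.

Suppose that $D(w_{n+1})\geq2\eps e^{-2/t_{n+1}}$. Then \eqref{Dup} and \eqref{step} give $q^3=O(\theta)$. On the other hand,
$$\theta\leq2\eps\big(e^{-2/t_n}-e^{-2/t_{n+1}}\big)=O\big(t_n^{-2}q^2\sqrt\theta\big),$$
so $\theta=O(t_n^{-4}q^4)$. Together these give $1=O(t_n^{-4}e^{-1/t_n})$, which is false for small $\delta$.\hfill$\blacksquare$\\[1mm]

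Fix such a $\delta$. For small $t>0$, the point $x:=(\sigma(1/t),t,0,r+\eps e^{-2/t})$ lies in $B$, and $D(P_Ax,x)=\eps e^{-2/t}$ by Lemma~\ref{lem-gap}.(i). Hence $w_0\in W_\delta$ for all starting points near $x$. By the claim, $w_n\in W_\delta$ for all $n$.

At a cluster point $(a,b)$ of $(w_n)$, the slope is zero and $b$ is interior to $V$. By Lemma~\ref{lem-gap}.(iii), $\nabla f$ vanishes at $b$, so $t=0$ there. Thus $t_n\to0$, and consequently $D(w_n)$, $z_n$, $u_n-r$ and $s_n-\sigma(1/t_n)$ all tend to zero. By \eqref{step}, we also have $1/t_{n+1}-1/t_n\to0$. Since $\sigma$ is Lipschitz, the sequence $(\sigma(1/t_n))$ has the same cluster set as $\sigma$. The cluster set of $(b_n)$ is therefore $\widehat K$, and that of $(w_n)$ is $\{(P_Ab,b)\mid b\in\widehat K\}$. We conclude by Lemma~\ref{lem-desc}.(iii).
\end{proof}

Taking $K$ to be a cube gives a cluster set of dimension $k-1$. The next theorem provides the matching upper bound.

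\begin{theorem}\label{th-dim}
Let $1\leq k\leq m-1$ and assume that $\kappa_{k+1}(p)<0$. Let $U$ be a sufficiently small ball centred at $p$. Then, for all nonempty closed convex $A,B\subseteq U$ and all $\lambda\in(0,1)$, the cluster set of each Picard iteration of $(1-\lambda)P_A+\lambda P_B$ in $U$ has topological dimension at most $k-1$.

In particular, averaged projections converge near $p$ if $\kappa_2(p)<0$, and hence near every point of every surface.
\end{theorem}

\begin{proof}
Take $U$ as in Lemma~\ref{lem-second}, use the notation of Lemma~\ref{lem-desc}, and let $F^*$ be the value of $F$ on $\Omega$.

If $F^*=0$, then $(x_n)$ has a cluster point $\bar x\in A\cap B$. By \eqref{strong}, applied to the function $d^2(\bar x,\cdot)$, and by the first inequality in \eqref{proj}, both $a_n$ and $b_n$ are at least as close to $\bar x$ as $x_n$ is. By convexity, so is $x_{n+1}$. Hence $x_n\to\bar x$.

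Now let $F^*>0$ and $\bar w\in\Omega$. Take $c,\delta,\pi$ from Lemma~\ref{lem-second} and put $\Omega':=\Omega\cap\overline B(\bar w,\delta/2)$. Since $F$ is constant and the slope is zero on $\Omega$, that lemma shows that $\pi$ is injective on the compact set $\Omega'$. So $\Omega'$ is homeomorphic to $\pi(\Omega')\subseteq\R^k$.\\[1mm]

\noindent{\bf Claim:} The set $\pi(\Omega')$ has empty interior.\\
{\bf Proof of claim:} Otherwise there are $w^*\in\Omega'$ and an open ball $O\subseteq\overline B(\bar w,\delta)$ centred at $w^*$ such that $\pi(O)\subseteq\pi(\Omega')$. Put $E_n:=F(w_n)-F^*$, which decreases to zero. Let $n$ be so large that all later slopes are at most $\delta$, and suppose that $w_{n+1}\in O$. Choose $w'\in\Omega'$ with $\pi(w')=\pi(w_{n+1})$. Lemmas~\ref{lem-second} and~\ref{lem-desc} give
$$E_{n+1}\leq\slope(w_{n+1})\,d(w_{n+1},w')-c\,d^2(w_{n+1},w')\leq\frac{\slope(w_{n+1})^2}{4c}\leq\frac{L^2}{2c}(E_n-E_{n+1}).$$
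Thus $E_{n+1}\leq\vartheta^2E_n$ for a fixed $\vartheta\in(0,1)$. Moreover, we always have $d(w_n,w_{n+1})\leq\sqrt{2E_n}$.

Choose a large $n_0$ such that $d(w_{n_0},w^*)+\sqrt{2E_{n_0}}/(1-\vartheta)$ is less than the radius of $O$. By induction, $w_n\in O$ and $E_n\leq\vartheta^{2(n-n_0)}E_{n_0}$ for all $n\geq n_0$. So $(w_n)$ converges and $\Omega$ is a single point. This is impossible if $\pi(\Omega')$ has interior points.\hfill$\blacksquare$\\[1mm]

A subset of $\R^k$ with empty interior has dimension at most $k-1$, and a separable metric space covered by finitely many closed sets of dimension at most $k-1$ has dimension at most $k-1$ \cite[Theorems IV.3 and III.2]{HW41}. Since finitely many of the sets $\Omega'$ cover $\Omega$, the bound follows. If $k=1$, then $\Omega$ is connected and zero-dimensional, so it is a single point.
\end{proof}

There remains the case $\kappa_2(p)=0$. It includes $\R^3$, where averaged projections converge, and also $S^2\times\R$. In the latter space they do not, although they converge locally in each factor. The valley used above is not available here, because the gap must be convex in the flat direction.

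\begin{proposition}\label{prop-prod}
Every small ball in $S^2\times\R$ contains closed convex sets $A,B$ such that, for every $\lambda\in(0,1)$, some Picard iteration of $T:=(1-\lambda)P_A+\lambda P_B$ in that ball diverges.
\end{proposition}

\begin{proof}
Let $s$ and $u$ be longitude and latitude on the unit sphere, and let $t$ be the coordinate on $\R$. We may assume that the ball is centred at $(s,u,t)=(0,0,0)$. Fix a small $r\in(0,1/10)$, put $\eta:=r/4$, and let $V_\pm\subseteq S^2$ be the closed discs of radius $r/2$ around $(0,\pm r)$.

Take a smooth nondecreasing function $\alpha:\R\to\R$ with $\alpha=0$ on $[0,1/2]$ and $\alpha(\tau+1)=\alpha(\tau)+1$. For $|s|\leq r$ and $t>0$, put
$$\Phi(s,t):=\alpha(1/t)-\big(s-\eta\cos(\pi\alpha(1/t))\big)^2-t^4,\qquad f:=\exp(-e^\Phi),$$
and put $f:=0$ for $t\leq0$. The expression for $\Phi$ is increasing in the value of $\alpha$, so $\Phi_t\leq-4t^3$. As $t\downarrow0$, we have $\Phi=1/t+O(1)$, and each derivative of $\Phi$ is bounded by a power of $1/t$. Hence each derivative of $f$ is $O(f^{2/3})$, and $f$ is smooth. For small $t>0$,
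$$f_s=2fe^\Phi\big(s-\eta\cos(\pi\alpha(1/t))\big),\qquad f_t=-fe^\Phi\Phi_t>0,$$
$$f_{tt}=fe^\Phi\big((e^\Phi-1)\Phi_t^2-\Phi_{tt}\big)\geq f.$$
In particular, $f_{st}^2/f_{tt}\to0$.

On $S^2$, the Hessian of $\sin u$ is $-\sin u$ times the metric. Let $\beta:=\sin r-\sin u+f$. Completing the square in the $t$-direction, we see that the Hessian of $\beta$, on a vector with spherical component $\xi$, is at least $(\sin u-o(1))|\xi|^2$ as $t\to0$. Thus, for small $t_*>0$, the sets
$$A:=(V_-\times[-t_*,t_*])\cap\{u\leq-r\},\qquad B:=(V_+\times[-t_*,t_*])\cap\{\beta\leq0\}$$
are convex.

Fix $\lambda$ and a compact interval $I\subseteq(-r,r)$ containing $(2\lambda-1)r$ in its interior. For $|s|\leq\eta$, $u\in I$ and $|t|\leq t_*$, we have $P_A(s,u,t)=(s,-r,t)$ and $P_B(s,u,0)=(s,r,0)$. Let $W:=[-\eta,\eta]\times I\times(0,\delta]$, with $\delta$ small. By continuity, for $x\in W$ the point $b:=P_Bx$ is close to $(s(x),r,0)$, and $u(Tx)\in I$. In particular, $\log_bx$ is a multiple of $\nabla\beta(b)$ by a factor which lies between two positive constants independent of $x$. We write $\asymp$ for equality up to such a factor.

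If a great circle arc has length $l$ and its initial unit tangent has eastward component $\omega$, then the sine of the change in longitude along it is $\omega\sin l/\cos u$, where $u$ is the final latitude. Apply this to the spherical components of the geodesics from $b$ to $x$, from $P_Ax$ to $b$, and from $P_Ax$ to $Tx$. Since $t$ is affine along geodesics, we obtain
\begin{equation}\label{dyn}
s(x)-s(Tx)\asymp s(x)-s(b)\asymp f_s(b),\qquad t(x)-t(Tx)\asymp t(x)-t(b)\asymp f_t(b).
\end{equation}
If $t(b)\leq0$, then $f_t(b)=0$ and so $t(x)=t(b)$, which is false. If $s(b)>\eta$, then $f_s(b)>0$ and so $s(x)>\eta$, which is also false. Similarly, $s(b)\geq-\eta$. The values of $s$ and $t$ at $Tx$ lie between their values at $x$ and at $b$. Hence $T(W)\subseteq W$, and $t$ decreases strictly along each iteration $(x_n)$ in $W$.

Suppose that such an iteration converges, and put $b_n:=P_Bx_n$. By \eqref{dyn}, $f_t(b_n)\to0$, so $t(b_n)$ and $t(x_n)$ tend to zero. Moreover, $t(x_n)-t(b_n)=o(t(x_n)^2)$. Let $s_\infty:=\lim s(b_n)$, and consider large integers $j$ of a fixed parity for which $(-1)^j\eta\neq s_\infty$. The interval $I_j:=[1/(j+\frac12),1/j]$ has length at least $1/(3j^2)$, and for $t\in I_j$,
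$$\frac{f_s}{f_t}=\frac{s-(-1)^j\eta}{2t^3}.$$
The indices $n$ for which $t(x_n)$ lies in the upper half of $I_j$ are consecutive. For each of them $t(b_n)\in I_j$, and together these steps decrease $t$ by at least $|I_j|/4$. During these steps, $f_s(b_n)/f_t(b_n)$ has constant sign and modulus at least a constant times $j^3$. By \eqref{dyn}, $s$ changes by at least a constant times $j$. This contradicts $|s(x_n)|\leq\eta$.
\end{proof}

This example is the only borderline one needed to treat the classical model spaces.

\begin{corollary}\label{cor-sym}
Let $X$ be locally symmetric and $p\in X$. Averaged projections converge near $p$ if and only if $X$ has nonpositive sectional curvature or $m=2$.
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor-sip} and Theorem~\ref{th-dim}. In the remaining case, $m\geq3$ and $X$ is locally a product with an irreducible factor $Y$ of compact type; see \cite{Hel78} for this and for the root decomposition used below.

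If $\dim Y=2$, then $Y$ is a round sphere and there is a further factor. The product of $Y$ with a geodesic of that factor is totally geodesic. After rescaling, every small ball around $p$ thus contains a small ball of $S^2\times\R$ as a convex subset, and Proposition~\ref{prop-prod} applies.

If $\dim Y\geq3$, let $l$ be the rank of $Y$. For a regular unit vector $v$ tangent to $Y$, the operator $R_v$ has $\dim Y-l$ positive eigenvalues. There are at least $l$ positive roots, so $\dim Y-l\geq\frac12\dim Y>1$. Thus $\kappa_2(p)>0$, and Theorem~\ref{th-div} applies.
\end{proof}

\begin{corollary}
Among Thurston's eight geometries, with their standard metrics, averaged projections converge near every point of $\R^3$, $\mathbb H^3$, $\mathbb H^2\times\R$ and $\mathrm{Sol}$. They converge near no point of $S^3$, $S^2\times\R$, $\mathrm{Nil}$ or $\widetilde{\mathrm{SL}}_2(\R)$.
\end{corollary}

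\begin{proof}
Five of these spaces are covered by Corollary~\ref{cor-sym}. In dimension three, the sectional curvature of a plane is a quadratic form in its unit normal, and by the min-max principle $\kappa_2$ is the middle eigenvalue of this form. The eigenvalues are $(1,-1,-1)$ for $\mathrm{Sol}$, $(\frac14,\frac14,-\frac34)$ for $\mathrm{Nil}$, and $(\frac14,\frac14,-\frac74)$ for $\widetilde{\mathrm{SL}}_2(\R)$. It remains to apply Theorems~\ref{th-div} and~\ref{th-dim}.
\end{proof}

The space $\mathrm{Sol}$ separates the two thresholds found in this paper. On its sufficiently small balls averaged projections always converge, while a convex combination of two firmly nonexpansive mappings may have a nonconstant periodic orbit.

\end{document}
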